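# Boundedly Many Sentinels Suffice for Near-Optimal Network-Wide Control of a Persistent SIS Infection on Any Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a network must be observed in order to control an infection on it. The model is the exact $2^n$-state discrete-time SIS chain on an arbitrary weighted directed graph. A manager's options switch the network among $N$ modes, and the cost is 1-Lipschitz in the infected fraction. Each user is infected from outside with probability at least $a>0$ per step, and no probability of external infection, transmission or non-recovery exceeds $1-a$. It is shown that observing a fixed set of at most $K(a,N,\varepsilon)$ users suffices to come within $\varepsilon$ of the per-step cost of the best strategy that observes everyone. The bound is very large, but it does not depend on the population size, the graph or the discount factor, and it also covers the long-run average cost. For general increasing submodular infection rules bounded below by $a$, the same holds with $K$ depending also on the discount factor. For these rules on vertex-transitive networks, observing nobody loses only $O(1/\sqrt n)$, uniformly in the discount factor.

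## I. Introduction

Diseases and rumors are often fought with a short list of measures that act on a whole population, such as closures, campaigns and content moderation. Their timing should depend on the state of the outbreak, and that state is expensive to observe. With $n$ users, the exact control problem is a Markov decision process with $2^n$ states, whose optimal strategy may depend on every user. Most of the literature therefore works with mean-field approximations [2].

Arabneydi and Aghdam [1] considered an exchangeable population, a persistent infectious process and finitely many options, and asked when the solution of the infinite-population problem is adequate for a finite population. This solution observes no user. They obtained an $O(1/\sqrt n)$ bound when the discount factor times a Lipschitz constant of the dynamics is less than one. For more general exchangeable models, [6] gives a rate whose exponent depends on the discount factor, and [7] treats the average cost under a bound on the Lipschitz constant. Conditions on the cost under which prevalence feedback is useless appear in [10].

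On general graphs, guarantees that are uniform in time usually require weak interaction. The mixing bound of [4] for SIS with external infection [3] needs the transmission probability times the maximum degree to be small. The localized average-reward strategies of [5] need the interaction matrix to have row sums below one. The node-level curing policies of [8], [9] use the entire state. Sentinel users have been studied for early detection [11], prevalence estimation [12] and reconstruction of equilibria [13]. These works do not compare a sentinel-based controller with the fully informed optimum.

This paper makes that comparison for the exact chain, with no condition on the topology. Throughout, the network has $N$ modes, the cost is 1-Lipschitz in the infected fraction, and every infection probability is at least $a>0$. The last condition is a quantitative form of persistence, stronger than the one in [1]. The results are as follows.

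1. For SIS dynamics whose parameters are at most $1-a$, every network has a set of at most $K(a,N,\varepsilon)$ sentinels that is $\varepsilon$-optimal for all costs and all discount factors at once, and for the average cost. The strategy comes from a Bellman equation whose size is bounded independently of $n$ (Theorem 3 and Corollary 1).
2. For all increasing submodular infection rules, the same holds for discount factors bounded away from one (Theorem 3).
3. For these rules, no sentinel is needed on large vertex-transitive networks: the rate of [1] holds without a stability condition. More generally, observation is asymptotically worthless if no single user has a non-vanishing influence. The converse holds when users start i.i.d. with infection probability $a$ (Theorem 4).

The closest result we know of is static. Feldman and Vondrák [14] proved that a bounded submodular function of independent bits is close to a function of boundedly many of them. Here the users are dependent, and the manager reacts to them over an unbounded horizon. The main difficulty is to show that the initial state has little effect on the optimal cost under such feedback (Theorem 2).

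Several ideas are borrowed. Lemma 1 uses the preservation of submodularity by contagion [16], [17] and a moment version of the boosting idea in [14], [15]. Theorem 1 ends with an approximate information state argument [18]. Theorem 2 uses Harris's graphical construction [19], a choice of scale as in the strong regularity lemma [20], and the idea of coupling two copies by forcing finitely many coordinates to agree [21].

Section II sets up the model and the two problems. Section III contains the results and their proofs. Section IV gives examples that delimit the results, and Section V concludes.

## II. Problem Formulation

### A. Notational convention

Write $\mathbb N_n=\{1,\dots,n\}$. For a function $\varphi$ on subsets of $\mathbb N_n$, put $\partial_j\varphi(x)=\varphi(x\cup\{j\})-\varphi(x\setminus\{j\})$. Let $\mathcal G$ be the class of increasing submodular functions with values in $[0,1]$, that is, those for which every $\partial_j\varphi$ is nonnegative and nonincreasing in $x$.

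Let $A_p$ be the random set containing each user independently with probability $p$. For $\varphi\in\mathcal G$, define the oscillation and the influences by
$$\operatorname{osc}\varphi=\varphi(\mathbb N_n)-\varphi(\emptyset),\qquad I_j^p(\varphi)=\mathbb E\,\partial_j\varphi(A_p).$$
The $L^q$ norm of a random variable is $\|\cdot\|_q$.

### B. Model

Let $x_t\subseteq\mathbb N_n$ be the set of infected users at time $t$. Put $m(x)=|x|/n$ and $m_t=m(x_t)$.

**1) Resources.** At each time $t\ge1$ the manager picks an option $u_t$ from a finite set $\mathcal U$.

**2) Infectious process.** An observed process $z_t$ evolves on a finite set $\mathcal Z$ according to a kernel $\mathbb P(z_{t+1}\mid z_t,u_t)$. No ergodicity is assumed.

**3) Dynamics of users.** A *network* consists of a set $\mathcal V$ of $N$ modes, a distinguished mode $v_0$, and functions $f_v^i$ from subsets of $\mathbb N_n$ to $[0,1]$. The mode at time $t\geq 1$ is $v_t=\nu(u_t,z_t)$ for a given map $\nu$. Given the past, the users update independently of each other and of $z_{t+1}$, with
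$$\mathbb P(i\in x_{t+1}\mid\text{past})=f^i_{v_t}(x_t).$$
Different modes may have unrelated contact graphs. The transition operator of mode $v$ is denoted by $P_v$.

For $t\le0$ the mode is $v_0$, and $(x_t)_{t\le1}$ is stationary and independent of $z_1$. Taking each $f^i_{v_0}$ constant gives independent initial states, as in [1].

**4) Per-step cost.** The cost satisfies $|c(u,m,z)-c(u,m',z)|\le|m-m'|$ for $m,m'\in[0,1]$. It need not be monotone. For a discount factor $\beta\in(0,1)$, the normalized cost of a strategy $g$ is
$$J(g)=(1-\beta)\,\mathbb E^g\sum_{t\ge1}\beta^{t-1}c(u_t,m_t,z_t).$$

A *control problem* on a network is a choice of $\mathcal U$, the infectious process, $\nu$, $c$ and $\beta$. For $S\subseteq\mathbb N_n$, an *$S$-strategy* has the form
$$u_t=g_t\big((x_s\cap S)_{s\le t},\,z_{1:t}\big).$$
Readings taken before time 1 are allowed. They carry no information when each $f^i_{v_0}$ is constant. Let $J^S$ be the infimum of $J$ over $S$-strategies, and let $J^*=J^{\mathbb N_n}$ be the fully informed optimum.

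### C. Problem statement

**Assumption 1.** There is $a\in(0,1)$ such that $f_v^i\in\mathcal G$ and $f^i_v\ge a$ for all $i$ and $v$.

Put $\rho=1-a$. In the model of [1], a user is infected with probability $f^0$ and cured with probability $f^1$, both depending on $m$. That model satisfies Assumption 1 if $f^0$ and the initial infection probability are at least $a$, the functions $f^0$ and $1-f^1$ are concave and nondecreasing in $m$, and $1-f^1-f^0$ is nonnegative and nonincreasing in $m$.

**Problem 1.** Given $\varepsilon>0$, find a set $S$, of size bounded independently of $n$ and the topology, such that $J^S\le J^*+\varepsilon$.

**Problem 2.** Determine when $J^\emptyset-J^*$ vanishes as the network grows, uniformly over control problems.

## III. Theoretical Results

Both problems rely on the following properties of the class $\mathcal G$.

**Lemma 1.** *Let Assumption 1 hold and let $\varphi\in\mathcal G$.*

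*(a) $P_v\varphi\in\mathcal G$ and $\operatorname{osc}P_v\varphi\le\rho\operatorname{osc}\varphi$.*

*(b) $\sum_jI^p_j(\varphi)\le(\operatorname{osc}\varphi)/p$ for $p\in(0,1]$.*

*(c) Let $X$ contain the users independently, each with probability at least $a$. For every $S\subseteq\mathbb N_n$ and every integer $q\ge2$,*
$$\big\|\varphi(X)-\mathbb E[\varphi(X)\mid X\cap S]\big\|_q^2\le(q-1)\sum_{j\notin S}\|\partial_j\varphi(X)\|_q^2,\qquad \|\partial_j\varphi(X)\|_q\le I_j^{a/q}(\varphi).$$

*Proof.* Let $G(\mathbf p)$ be the mean of $\varphi$ when each user $j$ is included independently with probability $p_j$. Then $\partial G/\partial p_j$ is the mean of $\partial_j\varphi$, so it is nonnegative and nonincreasing in $\mathbf p$. In particular, $p\mapsto\mathbb E\varphi(A_p)$ is concave with derivative $\sum_jI_j^p(\varphi)$. This gives (b), as well as $\mathbb E\varphi(A_a)\ge\varphi(\emptyset)+a\operatorname{osc}\varphi$.

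Write $f_v=(f_v^i)_i$. The function $P_v\varphi=G\circ f_v$ is increasing and lies between $\mathbb E\varphi(A_a)$ and $\varphi(\mathbb N_n)$, which bounds its oscillation as claimed. If $x\subseteq x'$ and $j\notin x'$, the vectors $\Delta=\partial_jf_v(x)$ and $\Delta'=\partial_jf_v(x')$ satisfy $0\le\Delta'\le\Delta$. Hence
$$G(f_v(x')+\Delta')-G(f_v(x'))\le G(f_v(x)+\Delta')-G(f_v(x))\le G(f_v(x)+\Delta)-G(f_v(x)),$$
so $P_v\varphi$ is submodular.

For (c), couple $X$ to contain $q$ independent copies $A^1,\dots,A^q$ of $A_{a/q}$. Then $\partial_j\varphi(X)^q\le\prod_l\partial_j\varphi(A^l)$, and taking expectations gives the second inequality.

For the first, reveal the users outside $S$ one at a time. The martingale increment for user $j$ is a conditional expectation of $\partial_j\varphi(X)$ times a factor in $[-1,1]$. It remains to apply the inequality $\|\sum_kd_k\|_q^2\le(q-1)\sum_k\|d_k\|_q^2$, which holds for martingale differences and $q\ge2$ [22]. ∎

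### A. A Bellman equation on the sentinels

Fix a block length $T$ and $\delta>0$. To predict its own future readings, the manager must track the infection probabilities of the sentinels, and this calls for further sentinels at earlier times. We therefore define sets $S_t$ and finite families $\Phi_t\subset\mathcal G$ backward in time.

Start with $S_{T+1}=\emptyset$ and $\Phi_T=\{m\}$. Given $\Phi_t$, put
$$\Lambda_t=\sum_{s=\max(t,1)}^T\big(1+T|S_{s+1}|\big),\qquad\delta_t=\frac{2^{t-T-2}\delta}{\Lambda_t},$$
$$S_t=\Big\{j:\ I_j^{a/2}(\varphi)>\frac{a\delta_t^2}{2|\Phi_t|}\ \text{ for some }\varphi\in\Phi_t\Big\}.$$
For $\varphi\in\Phi_t$ and $y\subseteq S_t$, let $\varphi^y(x)=\varphi((x\setminus S_t)\cup y)$. This function belongs to $\mathcal G$ and has oscillation at most $\operatorname{osc}\varphi$. Let $\Phi_{t-1}$ consist of all the functions $P_v\varphi^y$. If $t\ge2$, add to it $m$ and all $f^i_v$ with $i\in S_t$.

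Let $L$ be the least positive integer with $\Lambda_1\rho^L\le\delta/2$, and stop the recursion at $\Phi_{1-L}$. The sentinel set is
$$S=\bigcup_{t=2-L}^TS_t.\tag{1}$$
Lemma 1(b) gives $|S_t|\le4|\Phi_t|^2/(a\delta_t)^2$, and $|\Phi_{t-1}|\le N2^{|S_t|}|\Phi_t|+N|S_t|+1$. By induction, $L$ and $|S|$ are bounded in terms of $(a,N,T,\delta)$ alone. The set $S$ does not depend on the control problem.

The manager keeps a table $\psi_t:\Phi_t\to[0,1]$ of estimates of the numbers $\varphi(x_t)$:
$$\psi_{1-L}(\varphi)=\varphi(\emptyset),\qquad\psi_t(\varphi)=\psi_{t-1}\big(P_{v_{t-1}}\varphi^{y_t}\big),\qquad y_t=x_t\cap S_t.\tag{2}$$
Thus $\psi_t(\varphi)$ is the mean of $\varphi$ in a simulation of the network in which the sentinels are overwritten by their readings.

Write $\psi^{v,y}$ for the update (2) of a table $\psi$. Given $h:\mathcal Z\to\mathbb R$, set $W_{T+1}(\cdot,z)=h(z)$ and, for $1\le t\le T$,
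$$W_t(\psi,z)=\min_{u\in\mathcal U}\Big\{c(u,\psi(m),z)+\beta\,\mathbb E\,W_{t+1}(\psi^{v,y},z^+)\Big\}.\tag{3}$$
Here $v=\nu(u,z)$, $z^+\sim\mathbb P(\cdot\mid z,u)$, and $y$ contains each $i\in S_{t+1}$ with probability $\psi(f^i_v)$, all independently. Define the block cost
$$C^h=\sum_{t=1}^T\beta^{t-1}c(u_t,m_t,z_t)+\beta^Th(z_{T+1}).$$

**Theorem 1.** *Let Assumption 1 hold. Every strategy satisfies $\mathbb EC^h\ge\mathbb EW_1(\psi_1,z_1)-\delta$. The $S$-strategy that uses the minimizers of (3) satisfies $\mathbb EC^h\le\mathbb EW_1(\psi_1,z_1)+\delta$.*

*Both bounds remain true if the block is shifted to a later time, whatever strategy precedes it. They also remain true if the block starts from $x_1=\emptyset$ with the exact table $\psi_1=\psi^\circ$, where $\psi^\circ(\varphi)=\varphi(\emptyset)$.*

*Proof.* Let $\eta_t=\max_{\varphi\in\Phi_t}|\psi_t(\varphi)-\varphi(x_t)|$, and let $\mathcal F_t$ be the full history up to and including $u_t$. By Lemma 1(a), $\eta_{1-L}\le\rho^L$. Since the users update independently,
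$$\mathbb E[\varphi(x_t)\mid\mathcal F_{t-1},y_t]=\big(P_{v_{t-1}}\varphi^{y_t}\big)(x_{t-1}).$$
Together with (2), this gives
$$\eta_t\le\eta_{t-1}+\max_{\varphi\in\Phi_t}\big|\varphi(x_t)-\mathbb E[\varphi(x_t)\mid\mathcal F_{t-1},y_t]\big|.$$
By Lemma 1(b),(c) and the definition of $S_t$, each term in the maximum has second moment at most $\sum_{j\notin S_t}I_j^{a/2}(\varphi)^2\le\delta_t^2/|\Phi_t|$. Hence $\mathbb E\eta_t\le\mathbb E\eta_{t-1}+\delta_t$ under every strategy, and
$$\sum_{t=1}^T(1+T|S_{t+1}|)\,\mathbb E\eta_t\le\Lambda_1\rho^L+\sum_{t=2-L}^T\Lambda_t\delta_t\le\delta.\tag{4}$$

Replacing $\psi(m)$ by $1/2$ throughout (3) changes $W_t$ by at most $T/2$ and removes its dependence on $\psi$. So $W_t(\cdot,z)$ varies by at most $T$. The true conditional law of $y_{t+1}$ is within total variation distance $|S_{t+1}|\eta_t$ of the law used in (3). Consequently,
$$\mathbb E\big[c(u_t,m_t,z_t)+\beta W_{t+1}(\psi_{t+1},z_{t+1})\mid\mathcal F_t\big]$$
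differs by at most $(1+T|S_{t+1}|)\eta_t$ from the expression in braces in (3), evaluated at $(\psi_t,z_t,u_t)$. That expression is at least $W_t(\psi_t,z_t)$, with equality at a minimizer. Multiplying by $\beta^{t-1}$, summing and using (4) proves both bounds.

The argument does not depend on how the earlier modes were chosen, so it applies to shifted blocks. In the last case $\eta_1=0$, and (4) still holds. ∎

### B. Forgetting under feedback

Let $\mathcal Th(x,z)$ be the minimum of $\mathbb EC^h$ over fully informed strategies started from $(x_1,z_1)=(x,z)$. Replacing $m_t$ by $1/2$ shows, as above, that
$$\omega:=\max_{x,x',z}|\mathcal Th(x,z)-\mathcal Th(x',z)|\le T.\tag{5}$$
To join blocks when $\beta$ is close to one, we need $\omega$ to be much smaller than $T$. By Lemma 1(a), a fixed word of $r$ modes forgets the initial state at rate $\rho^r$. A feedback strategy, however, selects among $N^r$ words as it watches the noise, and $N\rho$ may exceed one. The next theorem overcomes this for SIS dynamics.

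**Assumption 2.** There is $a\in(0,1/2]$ such that, for all $i$ and $v$,
$$f^i_v(x)=1-(1-a_v^i)\prod_{j\in x}(1-b_v^{ij}),\qquad a\le a^i_v\le1-a,\qquad0\le b^{ij}_v\le1-a.$$

Here $a_v^i$ is the probability of external infection, $b_v^{ij}$ is the probability of transmission from $j$ to $i$, and $1-b_v^{ii}$ is the probability of recovery. A user who recovers can be reinfected within the same step. Degrees and spectral radii are unrestricted. Assumption 2 implies Assumption 1.

**Theorem 2.** *Let Assumption 2 hold. For every $\delta\in(0,1/2]$ there is $T=T(a,N,\delta)$ such that $\omega\le7\delta T$ for every control problem and every $h$.*

*Proof.* Run a first copy $(x_t)$ from $(x,z)$ under an optimal strategy. We construct a second copy $(x'_t)$, started from $x'$ and sharing $(u_t,z_t)$ with the first. It will obey the transition law of the model conditionally on the joint past, and satisfy
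$$\sum_{t=1}^T\mathbb E\,\frac{|x_t\triangle x'_t|}{n}\le7\delta T.\tag{6}$$
The options are then non-anticipating for the second copy, so its expected block cost is at least $\mathcal Th(x',z)$. Thus (6) and symmetry prove the theorem.

*Graphical construction.* Call $(i,t)$ a *site* at *level* $t$, for $0\le t\le T$. Attach independent uniform variables on $[0,1]$ to all sites and to all arcs $(i,t)\to(j,t-1)$. The site $(i,t)$ is a *source* if its variable is at most $a^i_{v_{t-1}}$. The arc is *open* if its variable is at most $b^{ij}_{v_{t-1}}$. For $t\ge2$, put $i\in x_t$ exactly when $(i,t)$ is a source or has an open arc to an infected site. This realizes the first copy.

Feedback is handled by summing over words of modes. Suppose a nonnegative variable depends on the modes only through $k$ levels, and has mean at most $p$ for every fixed word. Then its mean under feedback is at most $N^kp$.

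Let $i_1,\dots,i_T$ be uniformly random users, independent of each other and of everything else. Call $(i_t,t)$ *probe $t$*. The left side of (6) is the expected number of probes at which the two copies disagree.

Let $C_s^t$ be the set of sites at level $s$ that can be reached from probe $t$ along open arcs. For $1\le s\le t$, say that probe $t$ is *alive at $s$* if $C^t_{s-1}\cup\dots\cup C^t_t$ contains no source. Define
$$B_s^D=\bigcup\big\{C_s^t:\ s\le t<s+D,\ t\le T,\ \text{probe }t\text{ is alive at }s\big\},\qquad B_s=\bigcup_{D\ge1}B_s^D.$$
No site of $B_s$ has an open arc to a source.

*Step 1: the sets $B_s$ are bounded on average.* Fix a word of modes, and condition on the probes and arcs. For each probe in turn, scan $C^t_t,C^t_{t-1},\dots,C^t_0$ site by site, stopping at the first source. Let $Y$ be the total number of distinct sites scanned. Every site of every $B_s$ is scanned.

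Each newly scanned site is a source with conditional probability at least $a$. So $Y$ is stochastically dominated by a sum of $T$ independent geometric variables with parameter $a$, and $\mathbb Ee^{aY/2}\le\mathbb E(1-a/2)^{-Y}\le2^T$. Under feedback, $\mathbb Ee^{aY/2}\le(2N)^T$. Jensen's inequality gives
$$\sum_{s=1}^T\mathbb E|B_s|\le MT,\qquad M=\frac2a\log(2N).\tag{7}$$

*Step 2: choice of scale.* We attach several quantities to each integer $D\ge1$. Choose $d\ge1$ and $\tau>0$ such that
$$4D^2(Nd)^{2D+1}e^{-ad}\le\delta,\qquad D^3(Nd)^{2D+1}\tau\le\delta.\tag{8}$$
A site $(i,t)$ is *light* if $\sum_jb^{ij}_{v_{t-1}}\le d$, and *heavy* otherwise. A *light path* is an open path whose sites, except possibly the last, are light.

For a fixed word $w$ of $r$ modes, let $\pi_w(j)$ be the expected number of light paths with $r$ arcs from a uniformly random user to user $j$. Then $\sum_j\pi_w(j)\le d^r$. Define the set of *hubs*
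$$H=\{j:\ \pi_w(j)>\tau\text{ for some word }w\text{ of length }0\le r<2D\}.$$
It has at most $k_D=2D(Nd)^{2D}/\tau$ elements.

Put $p_0=ae^{-d/a}$. Since $1-b\ge e^{-b/a}$ for $0\le b\le1-a$, every light site $(i,t)$ satisfies
$$p_0\le f^i_{v_{t-1}}(\cdot)\le1-p_0.\tag{9}$$
Choose an integer $R\geq 1$ with $(1-p_0^{k_DD})^R\le\delta$, and set $F(D)=\lceil R(D+1)/\delta\rceil>2D$. The function $F$ depends only on $(a,N,\delta)$.

Now let $D_0=1$, $D_{l+1}=F(D_l)$, $\ell=\lceil M/\delta\rceil$ and $T=\lceil3D_\ell/\delta\rceil$. The sets $B_s^D$ increase with $D$. By (7), there is therefore an index $l<\ell$ for which $D=D_l$ and $D'=F(D)$ satisfy
$$\sum_{s=1}^T\mathbb P\big(B_s^{D'}\ne B_s^D\big)\le\delta T.\tag{10}$$
Fix this $D$ and the quantities attached to it.

*Step 3: surviving paths pass through hubs.* For $1\le s\le T-D'$, let $\mathcal E_s$ be the following event. For every probe $t\in[s+D,s+D')$ that is alive at $s$, every open path from it to level $s$ contains a light site $(j,s')$ with $j\in H$ and $s\le s'<s+D$.

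We claim that $\mathcal E_s$ holds unless one of the following occurs.

- **(E1)** $B_s^{D'}\ne B_s^D$ or $B_{s+D}^{D'}\ne B_{s+D}^D$.
- **(E2)** A light path from a probe in $[s,s+2D)$ ends at a heavy site, of level at least $s$, that has no open arc to a source.
- **(E3)** Two light paths, from probes in $[s+D,s+2D)$ and $[s,s+D)$ respectively, end at the same site $(j,s')$ with $j\notin H$ and $s'\ge s$, and have no other site in common.

Suppose none of these occurs, and let $\gamma$ be a path as in the definition of $\mathcal E_s$. Its site at level $s+D$ lies in $B_{s+D}^{D'}=B_{s+D}^D$. That site is therefore reached from a probe in $[s+D,s+2D)$ that is alive at $s+D$. Continuing along $\gamma$ gives an open path $\gamma_1$ from this probe to level $s$.

The last site of $\gamma$ lies in $B_s^{D'}=B_s^D$. So it also ends an open path $\gamma_2$ from a probe in $[s,s+D)$ that is alive at $s$.

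Every site of $\gamma_1$ and $\gamma_2$ lies in some $B_{s'}$, and hence has no open arc to a source. The first heavy site on either path would produce (E2), so all these sites are light. The highest common site of $\gamma_1$ and $\gamma_2$ has level in $[s,s+D)$, and so it lies on $\gamma$. Its user is a hub, because (E3) fails. This proves the claim.

Now fix a word of modes. A heavy site has no open arc to a source with probability at most $e^{-ad}$, independently of the paths leading to it. So (E2) has probability at most $4D^2d^{2D}e^{-ad}$.

In (E3), the two probes are independent and the two paths use distinct arcs. For each of the at most $D^3$ choices of the three levels, the expected number of such pairs is at most $\sum_{j\notin H}\pi_w(j)\pi_{w'}(j)\le\tau d^{2D}$, where $w$ and $w'$ are the words along the two paths.

Both events involve at most $2D+1$ levels. By (8), each has probability at most $\delta$ under feedback. Together with (10), this gives
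$$\sum_{s=1}^{T-D'}\mathbb P(\mathcal E_s^c)\le4\delta T.\tag{11}$$

*Step 4: the second copy.* Draw an independent uniform residue modulo $D'$. A *cycle* is an interval of $D'$ levels that is contained in $[2,T-D']$ and begins at a level with this residue. At most $3D'\le\delta T$ levels of $[1,T]$ lie in no cycle.

In a cycle beginning at $s_0$, make up to $R$ *attempts*, stopping after the first success. Attempt $k=0,\dots,R-1$ occupies the levels $[s,s+D)$, where $s=s_0+1+k(D+1)$. Thus level $s-1$ belongs to no attempt. For every hub and every level of an attempt, toss an independent coin that shows heads with probability $p_0$. The attempt *succeeds* if all its coins show heads. The resulting schedule is independent of the first copy and of the events $\mathcal E_s$.

Call a site *special* if it is light, its user is a hub, and its level belongs to an attempt. At non-special sites, update the second copy with the same sources and arcs as the first. At a special site $(j,t)$, put $f=f^j_{v_{t-1}}(x_{t-1})$ and $f'=f^j_{v_{t-1}}(x'_{t-1})$, and proceed as follows.

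- If the coin shows heads, give $j$ the state that it has in $x_t$.
- Otherwise, infect $j$ independently with probability $(f'-p_0f)/(1-p_0)$. This number lies in $[0,1]$ by (9).

The overall infection probability is $f'$, and different users use independent randomness. Hence the second copy has the correct transition law given the joint past.

*Step 5: counting disagreements.* Suppose that a successful attempt begins at $s$ and that $\mathcal E_s$ holds. Let $t\ge s+D$ lie in the same cycle. We show that the copies agree at probe $t$.

They agree at all special sites with levels in $[s-1,t]$. Consider a site at one of these levels that is susceptible in at least one copy. Either it is susceptible in the first copy, or it is a site of disagreement and hence non-special. In both cases it is not a source, and its open arcs lead only to sites that are susceptible in at least one copy. Therefore, if the copies disagree at probe $t$, that probe is alive at $s$.

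Moreover, a non-special site of disagreement has an open arc to another site of disagreement. A disagreement at probe $t$ would thus give an open path of disagreements down to level $s$. By $\mathcal E_s$, this path contains a special site, which is a contradiction.

It follows that every probe of disagreement falls into one of four classes.

- It lies in no cycle. There are at most $\delta T$ such probes.
- It lies in the first $R(D+1)\le\delta D'$ levels of a cycle. There are at most $\delta T$ such probes.
- Its cycle has no success. By the choice of $R$, the expected number of such probes is at most $\delta T$.
- Its cycle has a success beginning at some $s$ for which $\mathcal E_s$ fails. Because the residue is uniform, a success begins at a given $s$ with probability at most $1/D'$. By independence and (11), the expected number of such probes is at most $\sum_s\mathbb P(\mathcal E_s^c)\le4\delta T$.

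Adding the four bounds proves (6). ∎

### C. The sentinel theorem

Problem 1 can now be solved.

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) There is $K=K(a,N,\varepsilon)$ such that every network satisfying Assumption 2 has a set $S$ of at most $K$ users with*
$$J^S\le J^*+\varepsilon$$
*for every control problem on it, including every discount factor $\beta\in(0,1)$.*

*(b) For every $\bar\beta<1$, there is $K=K(a,N,\varepsilon,\bar\beta)$ such that the same holds under Assumption 1 for all control problems with $\beta\le\bar\beta$.*

*Proof.* Take $S$ from (1), with $T$ and $\delta$ to be chosen. The map $h\mapsto W_1(\psi^\circ,\cdot)$ defined by (3) is a $\beta^T$-contraction in the maximum norm. Let $h$ be its fixed point. Let $g$ be the $S$-strategy that applies (2) and (3), with this $h$, to each block $kT+1,\dots,(k+1)T$.

By the last part of Theorem 1, $|h(z)-\mathcal Th(\emptyset,z)|\le\delta$. Hence
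$$|\mathcal Th(x,z)-h(z)|\le\omega+\delta\qquad\text{for all }x,z.\tag{12}$$
Extend $\mathcal T$ to terminal costs that depend on $(x,z)$. It is a $\beta^T$-contraction whose fixed point is the unnormalized optimal value $V^*$. By (12),
$$\mathcal Th\le V^*+\frac{\beta^T(\omega+\delta)}{1-\beta^T}.\tag{13}$$

Under $g$, let $c_k$ be the expected running cost of block $k$, discounted to the start of that block, and let $h_k=\mathbb Eh(z_{kT+1})$. Apply Theorem 1 to $g$, and to the strategy that follows $g$ before block $k$ and then attains $\mathcal Th$. This gives
$$c_k+\beta^Th_{k+1}\le\mathbb E\,\mathcal Th(x_{kT+1},z_{kT+1})+2\delta.$$
Bound the right side by (13) when $k=0$ and by (12) when $k\ge1$. Multiply by $(1-\beta)\beta^{kT}$ and sum over $k$. The terms $h_k$ cancel, and
$$J(g)-J^*\le\frac{1-\beta}{1-\beta^T}\Big(2\delta+2\beta^T(\omega+\delta)\Big)\le4\delta+2\omega\min\{\beta^T,1/T\}.$$

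For (a), take $\delta=\min\{\varepsilon/18,1/2\}$ and take $T$ from Theorem 2. For (b), use (5), take $\delta=\varepsilon/8$, and choose $T$ with $2T\bar\beta^T\le\varepsilon/2$. ∎

**Remark 1.** At each stage, at most $2(N2^{|S|})^{T+L}$ tables occur in (3). The size of the Bellman equation is therefore bounded independently of $n$. The bounds produced by the proof involve iterated exponentials, so Theorem 3 is a structural result and does not give a practical value of $K$.

Define the long-run average cost by $\bar J(g)=\limsup_{k\to\infty}\frac1k\,\mathbb E^g\sum_{t=1}^kc(u_t,m_t,z_t)$.

**Corollary 1.** *Let Assumption 2 hold, and let $S$ be the set constructed for Theorem 3(a). In every control problem, some finite-memory $S$-strategy $g$ satisfies $\bar J(g)\le\bar J(g')+\varepsilon$ for all fully informed strategies $g'$.*

*Proof.* The strategy of Theorem 3(a) is a $T$-periodic function of $z_t$ and of the last $T+L$ modes and readings. Since $S$, $T$ and $L$ do not depend on $\beta$, there are only finitely many such functions. One of them, $g$, is therefore $\varepsilon$-optimal along a sequence $\beta\uparrow1$.

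Under $g$, the system together with its memory is a finite Markov chain, so $J(g)\to\bar J(g)$ as $\beta\uparrow1$. For any $g'$, the Abelian inequality gives $\limsup_{\beta\uparrow1}J(g')\le\bar J(g')$. The claim follows. ∎

### D. When no sentinel is needed

For a word $w=(w_1,\dots,w_r)$ of modes, let $\mu_w=P_{w_1}\cdots P_{w_r}m$. This is the expected infected fraction after $w$, as a function of the initial set. Define
$$\Pi=\sup\,(J^\emptyset-J^*),\qquad\iota=\sup_{w,\,j}I^a_j(\mu_w),$$
where the first supremum is over all control problems on the network, and the second includes the empty word.

A *symmetry* is a permutation $\sigma$ of the users such that $f_v^{\sigma(i)}(\sigma x)=f^i_v(x)$ for all $i$, $v$ and $x$. The network is *vertex-transitive* if its symmetries have a single orbit.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) If every orbit of the symmetry group contains at least $n_0$ users, then*
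$$\Pi\le\frac{6q^{3/2}}{a^2\sqrt{n_0}},\qquad q=2+\Big\lceil\frac{2\log N}{a}\Big\rceil.$$

*(b) On every network, $\Pi\le C\iota^\alpha$, where $C,\alpha>0$ depend only on $a$ and $N$.*

*(c) If $f^i_{v_0}\equiv a$ for all $i$, then $\displaystyle\Pi\ge\frac{a^2\rho\,\iota}{e\,(2+\log(1/\iota))}$.*

*Proof.* Define
$$\kappa_k=\sup_X\ \mathbb E\max_{|w|=k}|\mu_w(X)-\mathbb E\mu_w(X)|,\qquad\kappa=\sum_{k\ge0}\kappa_k,$$
where $X$ ranges over the random sets of Lemma 1(c). By Lemma 1(a), $\mu_w\in\mathcal G$ and $\operatorname{osc}\mu_w\le\rho^{|w|}$.

Fix a strategy and a time $t$, and let $w^k=(v_{t-k},\dots,v_{t-1})$. Then
$$m_t-\mu_{w^r}(x_{t-r})=\sum_{k=0}^{r-1}\Big[\mu_{w^k}(x_{t-k})-\big(P_{v_{t-k-1}}\mu_{w^k}\big)(x_{t-k-1})\Big].$$
Bound the absolute value of the $k$th term by its maximum over all words of length $k$, and condition on $\mathcal F_{t-k-1}$. This gives
$$\mathbb E|m_t-\mu_{w^r}(\emptyset)|\le\kappa+\rho^r.$$

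Replacing $m_t$ by $\mu_{w^r}(\emptyset)$ therefore changes the cost of every strategy by at most $\kappa+\rho^r$. The modified problem is a Markov decision process on $\mathcal V^r\times\mathcal Z$, and it has an optimal strategy that observes no user. Letting $r\to\infty$ gives $\Pi\le2\kappa$.

(a) The influences of $\mu_w$ are constant on orbits. By Lemma 1(b), $\sum_jI_j^{a/q}(\mu_w)^2\le(q\rho^k/a)^2/n_0$ when $|w|=k$. Bounding a maximum by an $\ell^q$ sum and using Lemma 1(c), we obtain
$$\kappa_k\le N^{k/q}\,\frac{q^{3/2}\rho^k}{a\sqrt{n_0}}\le\frac{q^{3/2}e^{-ak/2}}{a\sqrt{n_0}}.$$
Sum over $k$, using $1-e^{-a/2}\ge a/3$.

(b) The norm $\|\partial_j\mu_w(X)\|_2$ is at most $\sqrt\iota$, and also at most $I_j^{a/2}(\mu_w)$. By Lemma 1, the variance of $\mu_w(X)$ is at most $2\sqrt\iota/a$. Hence, for every $\theta\in(0,1)$,
$$\kappa_k\le\min\big\{\rho^k,\ (2N^k/a)^{1/2}\iota^{1/4}\big\}\le(2/a)^{\theta/2}\big(\rho^{1-\theta}N^{\theta/2}\big)^k\iota^{\theta/4}.$$
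Choose $\theta$ so small that $\rho^{1-\theta}N^{\theta/2}<1$, and sum over $k$.

(c) Fix a word $w$ of length $r$ and a user $j$ with $I=I_j^a(\mu_w)>0$. Let $z_t$ be a clock that imposes the modes $w$, whatever the options. Let the cost be zero except at time $r+1$, when the manager chooses between paying $m_{r+1}$ and paying the constant $\bar m=\mathbb Em_{r+1}$.

Full observation saves $\frac12\mathbb E|m_{r+1}-\bar m|$ at that time. Conditioning on the initial state of $j$ shows that this saving is at least $a\rho I$. For $\beta=(r+1)/(r+2)$, it has weight $(1-\beta)\beta^r\ge1/(e(r+2))$. Finally, $I\le\rho^r$ gives $r\le\log(1/I)/a$. Taking the supremum over $w$ and $j$ proves the bound. ∎

**Remark 2.** For fixed $a$ and $N$, and the initial law in (c), the answer to Problem 2 is that $\Pi\to0$ if and only if $\iota\to0$. Part (a) with $n_0=n$ applies equally to cycles, tori and complete graphs with homogeneous rules. Its rate cannot be improved: for i.i.d. users, offering the choice between $m_t$ and $\mathbb Em_t$ at every step already gives a gap of order $1/\sqrt n$.

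## IV. Social Network Examples

The first example shows that sentinels can be indispensable, and that $K$ must depend on $N$.

**Example 1.** A platform has $N$ influencers and $n-N$ followers. At each step, every influencer is misinformed independently with probability $1/2$. The infectious process selects one influencer uniformly at random to trend, and this choice is the mode. Each follower has $a_v^i=1/4$, receives transmission with probability $2/3$ from the trending influencer, and has all other $b^{ij}_v$ equal to zero. Assumption 2 holds with $a=1/4$.

At time $t$ the manager may book moderation for the next step, which replaces the cost $m_{t+1}$ by a flat fee of $1/2$. The booking is stored in $z_{t+1}$. Given the full history, the mean of $m_{t+1}$ is
$$\frac12\pm\frac14\Big(1-\frac Nn\Big),$$
with the sign given by the current state of the trending influencer. If that influencer is not a sentinel, the sign is independent of everything the manager has seen. So, if $S$ contains $k$ influencers,
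$$J^S-J^*=\frac\beta8\Big(1-\frac Nn\Big)\Big(1-\frac kN\Big).$$
Observing all the followers gains nothing, while observing the influencers is optimal. In particular, $K(1/4,N,\varepsilon)\ge(1-8\varepsilon)N$.

The second example shows that neither submodularity nor persistence can be dropped from Assumption 1.

**Example 2.** Fix $\beta$. The manager makes a single decision, at time 1, between paying $m_2$ and paying $\mathbb Em_2$ at time 2.

*Without submodularity.* Let $n$ be odd, and let users start i.i.d. with infection probability $1/2$. Each user is then infected with probability $3/4$ if a majority is infected, and $1/4$ otherwise. If $|S|=o(n)$, the central limit theorem shows that the conditional probability of an infected majority, given $x_1\cap S$, tends to $1/2$ in probability. Hence $J^S-J^*\to\beta(1-\beta)/8$.

*Without persistence.* Let $f^i_{v_0}\equiv1/n$, followed by SIS dynamics on the complete graph with $a_v^i=1/4$ and $b_v^{ij}=2/3$. Then $m_2$ converges in law to $1-\frac34\,3^{-Z}$, where $Z$ is Poisson with mean one. If $|S|=o(n)$, all sentinels are susceptible at time 1 with probability tending to one. So $J^S-J^*$ again has a positive limit.

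Both networks are exchangeable, yet near-optimal control requires observing a positive fraction of the users.

## V. Conclusions

For a persistent SIS infection with parameters bounded away from one, a fixed number of modes and a Lipschitz cost, a bounded set of sentinels was shown to be nearly as useful as the whole $2^n$-valued state. The bound is uniform over graphs and discount factors, and it extends to the average cost. For persistent increasing submodular rules, the same was proved for discount factors bounded away from one. For these rules, observation was also shown to be asymptotically unnecessary on vertex-transitive networks, and more generally when no single user is influential.

Three questions remain open. The first is the true growth of $K$, since the upper bound here is far above the lower bound of Example 1. The second is whether Theorem 2 extends to submodular rules that have no graphical construction. The third is what can be said about node-level interventions, for which the number of modes grows with $n$.
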